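# How Many Samples Does Monte Carlo Blahut-Arimoto Need to Follow the Exact Iteration?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lafferty and Wasserman proposed a Monte Carlo form of the Blahut-Arimoto algorithm for reference priors, and suggested that quadratically many samples keep it close to the exact iteration. We find the worst-case sample size, up to constants in the exponent, for families whose densities lie between $1/R$ and $R$, where $R$ is a large constant. Following $n$ iterations to a small constant Kolmogorov-Smirnov accuracy takes $\exp(\Theta(\sqrt n))$ samples. Under a $d$-dimensional small-ball condition on the initial prior it takes $(n/d)^{\Theta(\sqrt d)}$ samples, for large $d$ and $n\ge 2d$. Both statements hold for independent sampling, and for common randomness on families of bounded variation in a real parameter. The lower bounds concern the iterates, not the limiting minimax risk.

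## 1 Introduction

A finite-sample reference prior maximizes the mutual information between parameter and data, and the maximum is the minimax risk under log-loss (Bernardo, 1979; Haussler, 1997). The iteration of Blahut (1972) and Arimoto (1972) solves this problem, but each step involves an integral over the parameter space. Lafferty and Wasserman (2001) replace the integral by a sample average, and ask how large the sample must be for the random iterates to stay near the exact ones.

They offer two answers. A heuristic central limit argument adds up the errors of the individual steps, and suggests about $t^2$ samples in step $t$. A theorem, for a simplified recursion on a finite parameter space, reuses the same random numbers in every step and assumes that the update is $\beta$-Lipschitz. It requires $\gamma_n^2\log(2/\alpha)/(2\epsilon^2)$ samples, where $\gamma_n=1+\beta+\cdots+\beta^n$. The range from polynomial to exponential is thus left open.

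We show that for their main algorithm, with bounded likelihood ratios, the answer is $\exp(\Theta(\sqrt n))$ in the worst case. Under a $d$-dimensional condition on the initial prior a polynomial suffices, and its degree is of order $\sqrt d$. The upper bounds need no Lipschitz assumption on the update. The lower bounds hold with fresh or common randomness, so the quadratic rule is not valid in general.

The closest recent work is that of Vansover-Hager et al. (2026). They show that mirror descent, of which Blahut-Arimoto is an instance (He et al., 2023), can amplify an initial perturbation exponentially. One of their examples designs both the objective and the regularizer. The other changes a very small probability by a large factor. Neither applies here, since the objective must be a mutual information, and a small sampling error changes every probability by a factor near one. Our example shares with their first one the use of a clock coordinate that drives a periodic linear system. Jacobians at a fixed point have been studied by Nakagawa et al. (2020) and, for rate-distortion, by Wang (2026). Our problem requires products of Jacobians along a moving trajectory.

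Section 2 recalls the algorithm and Section 3 states the results. Section 4 proves the upper bound, by showing that errors can grow only while the mutual information increases. Section 5 constructs the example, using the classical tools of averaging, invariant cones and indistinguishable hypotheses.

## 2 The Iterative Monte Carlo Algorithm

Let $Q_\theta$, $\theta\in\Theta$, be densities with respect to a probability measure $\nu$ on $\mathcal Y$. Inner products and norms of functions on $\mathcal Y$ refer to $\nu$. Write
$$h(\theta)=\langle Q_\theta,\log Q_\theta\rangle,\qquad q_p=\int Q_\theta\,dp,\qquad I(p)=\int h\,dp-\langle q_p,\log q_p\rangle .$$
The exact iteration is $p_{t+1}(d\theta)=Z_t^{-1}e^{D(Q_\theta\|q_t)}p_t(d\theta)$, where $q_t=q_{p_t}$. Equivalently,
$$p_t(d\theta)\propto e^{t h(\theta)-\langle Q_\theta,W_t\rangle}p_0(d\theta),\qquad W_{t+1}=W_t+\log q_t,\qquad W_0=0. \tag{1}$$

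The algorithm in Figure 1 of Lafferty and Wasserman (2001) defines $\hat p_t$ by the same formula with $\widehat W_t$ in place of $W_t$. It samples $\theta_1,\dots,\theta_N$ from $\hat p_t$ and sets
$$\widehat Q_t=\frac1N\sum_{i=1}^N Q_{\theta_i},\qquad \widehat W_{t+1}=\widehat W_t+\log\widehat Q_t .$$
The sampling error is $\zeta_t=\widehat Q_t-q_{\hat p_t}$.

Under *independent sampling* the draws are iid from $\hat p_t$ given the past. Under *common randomness*, $\Theta\subset\mathbb R$ and $\theta_i$ is the $U_i$-quantile of $\hat p_t$, where the iid uniform variables $U_1,\dots,U_N$ are drawn once. This is the sampler of their Section 4.2. (The simplified recursion in that section updates the empirical measure itself, and so never leaves the support of the first sample. We study the algorithm above.)

## 3 Bounds on the Sample Size

Fix $R\ge2$ and $d\ge1$. We use three conditions.

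**(A)** $1/R\le Q_\theta(y)\le R$ for all $\theta$ and $y$.

**(B)** $p_0\{\phi:\|Q_\phi-Q_\theta\|_1\le\delta\}\ge(\delta/R)^d$ for all $\theta$ and all $0<\delta\le1$.

**(V)** $\Theta\subset\mathbb R$, and the map $\theta\mapsto Q_\theta\in L^1(\nu)$ has total variation at most $R$.

Condition (B) holds for a Lipschitz family on a convex body in $\mathbb R^d$ with the uniform prior, as one sees by shrinking the body toward $\theta$. We write $d=\infty$ when (B) is not assumed. Define
$$\Lambda=\Lambda(n,d)=\begin{cases}\sqrt n& n\le d,\\ \sqrt d\,\bigl(1+\log(n/d)\bigr)& n>d.\end{cases}$$

**Theorem 1.** *Assume (A) and (B). There are constants $C,C'$, depending only on $R$, such that for $0<\epsilon\le1$,*
$$\max_{t<n}\|\zeta_t\|_1\le\epsilon e^{-C\Lambda}\quad\text{implies}\quad\max_{t\le n}\|\hat p_t-p_t\|_{TV}\le\epsilon .$$
*If $N\ge e^{C'\Lambda}\log(2/\alpha)/\epsilon^2$, the conclusion holds with probability at least $1-\alpha$ under independent sampling. The same is true under common randomness when (V) holds.*

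Let $d_{KS}$ denote the Kolmogorov-Smirnov distance, which is at most the total variation distance.

**Theorem 2.** *There are absolute positive constants $R,c,\epsilon_0,d_0,N_0$ with the following property. For every $d\ge d_0$ there are a model on $\Theta=(-1,1)$ and a one-parameter family of initial priors $p_0^\lambda$, satisfying (A), (B) and (V), such that:*

*(i) Let $n\ge d$. Suppose that the first $n$ iterations use at most $e^{c\Lambda}$ independent draws in all, on any schedule chosen without reference to $\lambda$. Then for some $\lambda$,*
$$\Pr\bigl(d_{KS}(\hat p_n,p_n)\ge\epsilon_0\bigr)\ge0.9 .$$
*The same holds for Metropolis-Hastings with fresh random numbers, if each step counts as a draw and the proposals and starting rules do not depend on $\lambda$.*

*(ii) There is a single value $\lambda^\star$ such that, for all $n\ge d$ and $N_0\le N\le e^{c\Lambda}$, common randomness gives*
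$$\Pr\Bigl(\max_{t\le n}d_{KS}(\hat p_t,p_t)\ge\epsilon_0\Bigr)\ge0.9 .$$

Taking $d=n$ gives the lower bound $e^{c\sqrt n}$. Since (B) weakens as $d$ grows, the theorems match for all $n,d\ge d_0$. For a fixed large $d$, part (ii) gives one model and one initial prior for which no constant multiple of $n^2$ samples suffices as $n\to\infty$.

## 4 Analysis of the Algorithm

In this section $C$ denotes constants depending only on $R$. Put $I_t=I(p_t)$, so that $0\le I_t\le\log R$.

### 4.1 Using the increase in information

**Lemma 1.** *The sequence $I_t$ is nondecreasing, and for $s<t$,*
$$\sum_{i=s}^{t-1}\|q_i-q_s\|_2^2\le2R(t-s)(I_t-I_s). \tag{2}$$
*If $n\ge d$, then*
$$\sum_{i<n}i\,(I_{i+1}-I_i)\le Cd\,\bigl(1+\log(n/d)\bigr). \tag{3}$$

*Proof.* We use the telescoping identity of Arimoto (1972). If $\pi$ has a bounded density with respect to $p_0$, then
$$D(\pi\|p_i)-D(\pi\|p_{i+1})=I(\pi)+D(q_\pi\|q_i)-\log Z_i. \tag{4}$$
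The choice $\pi=p_i$ gives $I_i\le\log Z_i$. The choice $\pi=p_{i+1}$, with the data processing inequality, gives $\log Z_i\le I_{i+1}$. Summing (4) with $\pi=p_s$ therefore gives
$$\sum_{i=s}^{t-1}D(q_s\|q_i)\le(t-s)(I_t-I_s).$$
This implies (2), because $(x\log x)''\ge1/R$ on $(0,R]$.

For (3), let $\delta=d/n$. Draw $\theta$ from $p_n$, and then draw $\phi$ from $p_0$ conditioned on $\|Q_\phi-Q_\theta\|_1\le\delta$. Let $\pi$ be the law of $\phi$. By (B), $d\pi/dp_0\le(R/\delta)^d$. By (A), $I(\pi)\ge I_n-C\delta$. Summing (4) gives
$$\sum_{i<n}(I_n-I_{i+1})\le Cn\delta+d\log(R/\delta),$$
and the left side equals that of (3). □

### 4.2 Using one norm for many steps

The derivative of the map $W_t\mapsto W_{t+1}$ is $\mathrm{Id}-K_t$, where
$$K_tf(y)=\frac{\mathrm{Cov}_{p_t}\bigl(Q_\theta(y),\langle Q_\theta,f\rangle\bigr)}{q_t(y)} .$$
Put $\Phi(t,s)=(\mathrm{Id}-K_{t-1})\cdots(\mathrm{Id}-K_s)$. Each factor is nonexpansive in its own weighted norm. The point of the next proof is that using a nearby norm costs only the square of the change in the weight.

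**Lemma 2.** *For $s\le t\le n$, the norm of $\Phi(t,s)$ on $L^1(\nu)$ is at most $e^{C\Lambda}$.*

*Proof.* Fix $f$ and $i$, and let $v^2=\mathrm{Var}_{p_i}\langle Q_\theta,f\rangle$. The function $K_if$ is the posterior mean of the centered variable $\langle Q_\theta,f\rangle$. Hence
$$\langle q_i,fK_if\rangle=v^2,\qquad\langle q_i,(K_if)^2\rangle\le v^2,\qquad\|K_if\|_\infty\le R^2v\le R^3\|f\|_1 .$$
It follows that
$$\begin{aligned}\langle q_s,(f-K_if)^2-f^2\rangle&\le-v^2+\langle q_s-q_i,\,K_if\,(K_if-2f)\rangle\\&\le-v^2+Cv\,\|q_s-q_i\|_2\|f\|_2\\&\le C\|q_s-q_i\|_2^2\,\langle q_s,f^2\rangle .\end{aligned}$$
Apply this for $s\le i<t$. By (2) and (A),
$$\|\Phi(t,s)\|_{L^2\to L^2}\le R\exp\{C(t-s)(I_t-I_s)\}. \tag{5}$$

We apply (5) on blocks. If $n\le d$, cut $[0,n)$ into blocks of length $\lceil\sqrt n\rceil$. There are $O(\sqrt n)$ blocks, and the exponents in (5) sum to at most $C\sqrt n$.

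If $n>d$, give the block starting at $s$ length $\lceil\max(d,s)/\sqrt d\rceil$, and truncate the last block at $n$. There are $O(\Lambda)$ blocks. By (3), the exponents sum to at most
$$\frac C{\sqrt d}\sum_{i<n}(d+i)(I_{i+1}-I_i)\le C\Lambda .$$
Intersecting the blocks with $[s,t)$ proves the bound in $L^2$.

Finally, $\Phi(t,s)=\mathrm{Id}-\sum_{i=s}^{t-1}\Phi(t,i+1)K_i$. Each $K_i$ maps $L^1$ to $L^2$ with norm at most $R^3$, and $n\le e^{2\Lambda}$. This gives the bound in $L^1$. □

*Proof of Theorem 1.* Let $e_t=\widehat W_t-W_t$, so that $|\langle Q_\theta,e_t\rangle|\le R\|e_t\|_1$. While $\|e_t\|_1\le1$, Taylor's theorem gives
$$\|e_{t+1}-(\mathrm{Id}-K_t)e_t\|_1\le R\|\zeta_t\|_1+C\|e_t\|_1^2 .$$
Let $\Gamma$ be the bound of Lemma 2, and let $\zeta=\max_{t<n}\|\zeta_t\|_1$. Then
$$\|e_t\|_1\le n\Gamma\Bigl(R\zeta+C\max_{s<t}\|e_s\|_1^2\Bigr).$$
If $4CRn^2\Gamma^2\zeta\le1$, induction gives $\|e_t\|_1\le2Rn\Gamma\zeta$. The first claim follows, since $\|\hat p_t-p_t\|_{TV}\le C\|e_t\|_1$.

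Under independent sampling, $\|\zeta_t\|_1$ has conditional mean at most $\sqrt{R/N}$, and one draw changes it by at most $2/N$. By the bounded differences inequality, $\zeta\le\sqrt{R/N}+\sqrt{2\log(n/\alpha)/N}$ with probability at least $1-\alpha$.

Under common randomness, let $G_N$ be the empirical distribution function of the $U_i$. Condition (V) and integration by parts give $\zeta\le R\sup_u|G_N(u)-u|$. By the Dvoretzky-Kiefer-Wolfowitz inequality, the supremum is at most $\sqrt{\log(2/\alpha)/(2N)}$ with probability at least $1-\alpha$. □

## 5 Example: An Unstable Family

In the example, $p_t$ is a narrow wave that crosses a periodic pattern. It passes on the order of $\Lambda$ periods in $n$ steps, and each period stretches one direction by a fixed factor.

Operations on vectors are coordinatewise, and $|\cdot|$ is the maximum norm. Put $k=\sqrt d$. We first fix a small frequency $\omega$, then a small radius $\rho$, and set $\kappa=\rho^2$. Finally we take $k$ large. The constants $C$, $c_1$ and those in $O(\cdot)$ may depend on $\omega$, but not on $\rho$, $k$, $t$ or $N$. Terms $o(1)$ tend to zero as $k\to\infty$, uniformly in time and over the runs considered.

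### 5.1 A periodic system with a saddle

With $\gamma=\cos\varphi$, define a curve of probability vectors
$$x(\varphi)=\frac{\bigl(e^{\gamma},\,e^{-\gamma},\,\sqrt{\cosh\gamma}\bigr)}{2\cosh\gamma+\sqrt{\cosh\gamma}} .$$
Let $X(z)=x(\omega z)$, which has period $P=2\pi/\omega$, and let $\operatorname{av}$ denote the average over a period. Put
$$T=(X_3,\;X_1-X_2),\qquad\Pi f=\Bigl(f_3-\frac{f_1+f_2}2,\;\frac{f_1-f_2}2\Bigr)\quad(f\in\mathbb R^3).$$
For $w\in\mathbb R^2$, define a probability density and a mean by
$$g_{s,w}(z)\propto e^{-z^2/2-w\cdot T(z-s)},\qquad\bar X(s,w)=\int X(z-s)\,g_{s,w}(z)\,dz .$$
Let $b$ be the probability vector proportional to $\exp\operatorname{av}_s\log\bar X(s,0)$. Set
$$F(s,w)=\Pi\log\frac{\bar X(s,w)}b,\qquad\psi(z)=\operatorname{av}_s\Pi_1\frac{X(z-s)}{\bar X(s,0)},$$
where $\Pi_1$ is the first coordinate of $\Pi$. By the choice of $b$, $\operatorname{av}_sF(s,0)=0$.

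**Lemma 3.** *For small $\omega$, the matrix $A=\operatorname{av}_sD_wF(s,0)$ equals $\mathrm{diag}(A_1,-A_2)$ with $A_1,A_2>0$, and $\psi$ is not constant.*

*Proof.* A shift by $P/2$ exchanges $X_1$ and $X_2$, so $A$ is diagonal. We have
$$D_wF(s,0)=-\Pi\,\mathrm{diag}(\bar X(s,0))^{-1}\,\mathrm{Cov}\bigl(X(Z-s),T(Z-s)\bigr)$$
for a standard normal $Z$. Since $\Pi\log x=(\frac12\log\cosh\gamma,\gamma)$, as $\omega\to0$,
$$\omega^{-2}A_{11}\to-\operatorname{av}_\varphi\bigl[(\tfrac12\log\cosh\gamma)'\,x_3'\bigr],\qquad\omega^{-2}A_{22}\to-\operatorname{av}_\varphi\bigl[\gamma'\,(x_1-x_2)'\bigr].$$
The first limit is positive, because $x_3=1/(1+2\sqrt{\cosh\gamma})$ decreases as $\cosh\gamma$ increases. The second is negative, because $x_1-x_2=(1-x_3)\tanh\gamma$ increases with $\gamma$. Finally, $\psi(0)-\psi(P/2)\to\operatorname{av}_\varphi(\cosh2\gamma-1)>0$. □

Fix such an $\omega$. The instability comes from the first sign: along the curve, the third probability falls while its log-odds against the other two rise.

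### 5.2 The model

For $\theta\in(-1,1)$, let $r=1-|\theta|$ and let $\sigma$ be the sign of $\theta$, with $\sigma=1$ at zero. Put $\mu=\kappa/(10k)$. The output space is
$$\mathcal Y=\{+,-\}\cup\bigl([0,1)\times\{1,2,3\}\bigr).$$
The measure $\nu$ gives mass $(1-\mu)/2$ to each sign and mass $\mu b_i\,dy$ to $(y,i)$. Define
$$Q_\theta(\pm)=1\pm\sigma\beta(r),\qquad Q_\theta(y,i)=\begin{cases}X_i(k\log r)/b_i&y<r,\\1&y\ge r.\end{cases}$$

We choose $\beta(r)$ so that $h(\theta)=(2-r)/10$. With $\ell(\beta)=\frac12\sum_\pm(1\pm\beta)\log(1\pm\beta)$, this means
$$(1-\mu)\ell(\beta(r))+\mu r\,D\bigl(X(k\log r)\,\|\,b\bigr)=(2-r)/10 .$$
Since $\ell(0.4)<0.09$ and $\ell(0.7)>0.27$, for large $k$ there is a unique solution in $[0.4,0.7]$. Because $\mu k\le1$, both $\beta$ and $Q_\theta\in L^1(\nu)$ are $C$-Lipschitz in $r$ for each sign. Thus (A) and (V) hold.

For $|\lambda|\le\rho$, let
$$p_0^\lambda(d\theta)\propto r^{d-1}\exp\bigl\{-2dr-2\lambda r\,(X_3(k\log r)-b_3)\bigr\}\,d\theta .$$
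For either sign, an interval of values of $r$ of length $l$ has mass at least $\frac12e^{-2d-4}l^d$. This gives (B).

For integer $d$, one can regard $r$ as the radius of a point in the unit ball of $\mathbb R^d$. The model is then a Lipschitz family on two copies of that ball, and $r^{d-1}$ is the volume element.

### 5.3 Reduction to two dimensions

By symmetry, the exact iteration has $W_t(\pm)=0$. Write $W_t(y)\in\mathbb R^3$ for its other values. Then
$$W_{t+1}(y)=W_t(y)+\log\frac{m_t(y)}b,\qquad m_t(y)=b+\mathbb E_{p_t}\bigl[(X(k\log r)-b)\mathbf 1\{r>y\}\bigr]. \tag{6}$$
Introduce
$$\tau=t+20d,\qquad r_t=\frac{10d}\tau,\qquad s_t=k\log\frac1{r_t},\qquad z=k\log\frac r{r_t},$$
and the two-dimensional state
$$w_t=r_t\bigl((2\lambda,0)+\mu\,\Pi W_t(0)\bigr),\qquad w_0=(\lambda,0).$$

Up to a constant, $\langle Q_\theta,W_t\rangle=\mu(X-b)\cdot\int_0^rW_t(y)\,dy$. Here and below, $X$ and $T$ are evaluated at $k\log r=z-s_t$. Also $(X-b)\cdot f=(T-T_b)\cdot\Pi f$, where $T_b=(b_3,b_1-b_2)$. By (1), the density of $z$ is therefore
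$$f_t(z)\propto\exp\{-V(z)-w_t\cdot T-E_t(z)\}\,\mathbf 1\{z\le s_t\}, \tag{7}$$
where $V(z)=k^2(e^{z/k}-1-z/k)$ and
$$E_t(z)=(e^{z/k}-1)\,w_t\cdot(T-T_b)+\mu(X-b)\cdot\int_0^r\bigl(W_t(y)-W_t(0)\bigr)\,dy .$$
The function $V$ is convex and tends to $z^2/2$ locally uniformly. So for large $k$,
$$|z|\le C(1+V),\qquad(1+V)^2e^{-V/2}\le Ce^{-4|z|}. \tag{8}$$

We must also allow for errors. Let $\chi_t(y)=\min\{1,(y/r_t)^k\}$. An *$\eta$-run*, denoted by primes, follows (6) with $m'_t(y)+\xi_t(y)$ inside the logarithm, where
$$|\xi_t(0)|\le\eta,\qquad|\xi_t(y)-\xi_t(0)|\le\eta\chi_t(y). \tag{9}$$
We require (9) only as long as $|w'_0|,\dots,|w'_t|\le1$, and we assume $\eta\le\rho$. Formula (7) holds for such a run. With $\Delta_t=k/(\tau+1)$, its state satisfies
$$w'_{t+1}=w'_t+\Delta_t\Bigl[\kappa\,\Pi\log\frac{m'_t(0)+\xi_t(0)}b-\frac{w'_t}k\Bigr]. \tag{10}$$
An exact run is a $0$-run. Note that $\Delta_t=o(1)$ and $\Delta_t=(1+o(1))(s_{t+1}-s_t)$.

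We compare an exact run with an $\eta$-run, possibly for a different $\lambda$. Put $e_t=w'_t-w_t$ and $M_t=\eta+\max_{i\le t}|e_i|$.

**Lemma 4.** *Suppose that $|w_i|,|w'_i|\le1$ for $i\le t$. Then*
$$|E_t|,\,|E'_t|\le\frac Ck(1+V),\qquad|E'_t-E_t|\le\frac CkM_t(1+V).$$
*Every density obtained from (7) by a convex combination $(w,E)$ of $(w_t,E_t)$ and $(w'_t,E'_t)$ is at most $Ce^{-V/2}$, and is within $o(1)$ of $g_{s_t,w}$ in $L^1$.*

*Proof.* We use induction, assuming the displayed bounds at times $i<t$ only with $1/2$ in place of $C/k$. The constants obtained then do not depend on $t$.

At time $i$, the normalizing integral is bounded below by its part over $[-1,0]$. So all the interpolated densities are at most $Ce^{-V/2}$. Differentiating along the interpolation and using (8), we get $|f'_i-f_i|\le CM_ie^{-4|z|}$. In particular, $|m'_i(0)-m_i(0)|\le CM_i$.

Now $m_i(y)-m_i(0)=\mathbb E_{p_i}[(b-X)\mathbf 1\{r\le y\}]$. This is $O(\chi_i(y))$ in each run, and differs between the runs by $O(M_i\chi_i(y))$. All the vectors whose logarithms we take have entries bounded away from zero. Using (9), we conclude that $W_t(y)-W_t(0)$ is $O(\sum_{i<t}\chi_i(y))$ in each run, and differs between the runs by $O(M_t\sum_{i<t}\chi_i(y))$.

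For $y=r_te^{a/k}$,
$$\frac1\tau\sum_{i<t}\chi_i(y)\le\int_0^1\min\{1,e^au^k\}\,du\le\begin{cases}e^a/k&a\le0,\\e^{-a/k}/k+1-e^{-a/k}&a>0.\end{cases}$$
Since $\mu\tau\,dy=\kappa e^{a/k}\,da$, integration gives
$$\mu\int_0^r\sum_{i<t}\chi_i(y)\,dy\le\frac\kappa k\bigl(1+z_++V(z_+)\bigr)\le\frac Ck\bigl(1+V(z)\bigr).$$
Also $k|e^{z/k}-1|=|z+V/k|\le C(1+V)$. These estimates prove the bounds at time $t$, and close the induction for large $k$.

The last assertion follows from the tail bound (8), local uniform convergence of the exponent in (7), and $s_t\ge k\log2$. □

The functions $1,T_1,T_2$ are linearly independent, so $w\mapsto g_{s,w}$ is injective. By compactness and periodicity, there is an $\epsilon_0>0$, depending on $\rho$, such that $d_{KS}(g_{s,w},g_{s,w'})\ge8\epsilon_0$ whenever $|w|,|w'|\le1$ and $|w-w'|\ge\rho/20$. In the setting of Lemma 4, for large $k$,
$$|e_t|\ge\rho/20\quad\Longrightarrow\quad d_{KS}(f_t,f'_t)\ge7\epsilon_0. \tag{11}$$
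Each set $\{z>a\}$ is an interval in $\theta$. Passing from laws of $z$ to laws of $\theta$ therefore loses at most a factor of two.

Let $t_j$ be the first time at which $s_t\ge s_0+jP$. Write $w^j=w_{t_j}$, $e^j=e_{t_j}$ and $M^j=\eta+\max_{i\le j}|e^i|$. Define the averaged error
$$\Xi^j=\frac1P\sum_{t_j\le t<t_{j+1}}\Delta_t\,\Pi\frac{\xi_t(0)}{\bar X(s_t,0)} .$$

**Lemma 5.** *Suppose that both states have norm at most $3\rho$ at times $t_0,\dots,t_j$. Then up to time $t_{j+1}$ they move by $O(\kappa)$ in each period and have norm at most $4\rho$. Moreover,*
$$w^{j+1}=w^j+\kappa P\bigl[Aw^j+O(\rho^2)\bigr], \tag{12}$$
$$e^{j+1}=e^j+\kappa P\bigl[Ae^j+\Xi^j+O(\rho M^j)\bigr]. \tag{13}$$

*Proof.* Take $k\ge\rho^{-4}$. While a state has norm at most one, its step (10) is $O(\kappa\Delta_t)$. This gives the first claim.

For $t_j\le t<t_{j+1}$, Lemma 4 gives
$$\Pi\log(m_t(0)/b)=F(s_t,w_t)+o(1)=F(s_t,0)+D_wF(s_t,0)w^j+O(\rho^2).$$
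Summing (10) produces Riemann sums of smooth periodic functions, and proves (12).

Along the interpolation in Lemma 4, the derivative of the mean of $X$ is $-\mathrm{Cov}(X,\,e_t\cdot T+E'_t-E_t)$. This is within $o(1)M_t$ of $-\mathrm{Cov}_{g_{s_t,w}}(X,\,e_t\cdot T)$, where $|w|\le4\rho$. Subtracting the two instances of (10) therefore gives
$$e_{t+1}-e_t=\kappa\Delta_t\Bigl[D_wF(s_t,0)e_t+\Pi\frac{\xi_t(0)}{\bar X(s_t,0)}+O(\rho M_t)\Bigr].$$
In each period up to $t_{j+1}$, the vector $e_t$ thus moves by $O(\kappa M_{t_{j+1}})$. Hence $M_{t_{j+1}}\le M^j+C\kappa M_{t_{j+1}}$, which gives $M_{t_{j+1}}\le2M^j$. Summing over the last period proves (13). □

### 5.4 Fresh randomness

**Lemma 6.** *There are closed intervals $[-\rho,\rho]=J_0\supset J_1\supset\cdots$ with $|J_j|\le2\rho(1+c_1\kappa)^{-j}$ and the following properties. For $\lambda\in J_j$, the exact run has $|w^i|\le\rho$ for all $i\le j$. The first coordinate of $w^j$ maps $J_j$ increasingly onto $[-\rho,\rho]$.*

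*Proof.* For two exact runs with $\lambda<\lambda'$ in $J_j$, write $e^i=(u^i,v^i)$. We add to the induction hypothesis that $|v^i|\le u^i$ for $i\le j$, and that $u^i\ge(1+c_1\kappa)u^{i-1}$ for $1\le i\le j$. Then $M^j=u^j$. For small $\rho$, (13) gives
$$u^{j+1}\ge\bigl(1+\kappa P(A_1-C\rho)\bigr)u^j\ge(1+c_1\kappa)u^j,$$
$$|v^{j+1}|\le\bigl(1-\kappa P(A_2-C\rho)\bigr)u^j\le u^{j+1}.$$

By (12), the second coordinate of $w^{j+1}$ stays in $[-\rho,\rho]$. The first coordinate is below $-\rho$ at the left endpoint of $J_j$ and above $\rho$ at the right endpoint. It is continuous and increasing in $\lambda$, so we take $J_{j+1}$ to be the preimage of $[-\rho,\rho]$. The length bound follows from $u^0=\lambda'-\lambda$. □

From now on, $c$ and $c_2$ may depend on $\rho$, which is itself an absolute constant. For $n\ge d$, the index $j(n)$ with $t_{j(n)}\le n<t_{j(n)+1}$ satisfies
$$j(n)=\Bigl\lfloor\frac kP\log\Bigl(1+\frac n{20d}\Bigr)\Bigr\rfloor\ge\frac\Lambda C. \tag{14}$$

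*Proof of Theorem 2(i).* Let $j=j(n)$, so that $|J_j|\le e^{-c_2\Lambda}$. Choose twenty values of $\lambda$ in $J_j$ for which the first coordinates of $w^j$ are equally spaced across $[-\rho,\rho]$. By Lemma 5, their states at time $n$ are at least $\rho/20$ apart. By (11), the twenty exact iterates $p_n$ are at least $3\epsilon_0$ apart.

Run the Monte Carlo algorithm from all twenty priors. As long as the draws agree, so do the functions $\widehat W_t$. The target densities then have ratios $e^{O(|J_j|)}$, as do the Metropolis-Hastings acceptance probabilities. So the next draws can be coupled to agree except with probability $O(|J_j|)$.

Take $c\le c_2/2$ and $d$ large. With probability at least $0.99$ all the draws agree, and the twenty outputs are then within $\epsilon_0$ of each other. On this event at most one output is at distance less than $\epsilon_0$ from its own target. The twenty success probabilities thus sum to at most $1.2$, and one of them is below $0.1$. □

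### 5.5 Common randomness

The coupling is not available when random numbers are reused. We show instead that reuse pushes the state in the same direction in every period.

*Proof of Theorem 2(ii).* Let $\lambda^\star$ be the point common to all the $J_j$. Its exact run has $|w^j|\le\rho$ for every $j$. We take $N_0$ large after choosing $\rho$.

*Step 1: a good event.* Put $B(u)=\sqrt N(G_N(u)-u)$. Let $G$ be the standard normal distribution function, and let
$$H(z)=B\bigl(G(z)/2\bigr)-B\bigl(1-G(z)/2\bigr).$$
Apart from its values at jumps, $H$ is the empirical process of the iid normal variables $G^{-1}(2\min\{U_i,1-U_i\})$. Put $\Psi=\int\psi\,dH$. There is a constant $L$, independent of $\rho$, such that with probability at least $0.9$,
$$|B(u)-B(u')|\le L\max\{|u-u'|,1/N\}^{1/4},\qquad|B(u)|\le L\min\{u,1-u\}^{1/4} \tag{15}$$
for all $u,u'$, and $|\Psi|\ge1/L$.

The last inequality follows from the central limit theorem and Lemma 3. For (15), consider dyadic intervals of length $l\ge1/(2N)$. The increment of $B$ on such an interval has sixth moment $O(l^3)$. By Markov's inequality and a union bound, all these increments are at most $L'l^{1/4}$, except with probability $O(L'^{-6})$.

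Any interval is a union of at most two such intervals of each length and two fragments of the shortest ones. Monotonicity of $G_N$ bounds the increment on a fragment by $O(L'N^{-1/4})$. This proves the first part of (15). The second follows on the further event that all $U_i$ lie in $[10^{-3}/N,\,1-10^{-3}/N]$. We work on the good event from now on.

*Step 2: the signs.* Let $\omega_t^\circ=(1-\mu)(\widehat W_t(+)-\widehat W_t(-))/2$, abbreviated $o_t$. Define $w'_t$, $f'_t$ and $m'_t$ from the remaining coordinates of $\widehat W_t$, as in Section 5.3. Then
$$\hat p_t(\sigma,dz)\propto f'_t(z)\,e^{-\sigma\beta o_t}\,dz,\qquad o_{t+1}=o_t+(1-\mu)\operatorname{artanh}S_t,$$
where $S_t$ is the sample mean of $\sigma\beta(r)$. This function has bounded variation in $\theta$, so
$$S_t=-\mathbb E_{\hat p_t}[\beta\tanh(\beta o_t)]+O(N^{-1/2}).$$
For $0\le o_t\le1$ the expectation lies between $0.15\,o_t$ and $\tanh(0.7\,o_t)$, and the negative case is symmetric. Hence $|o_{t+1}|\le0.9|o_t|+O(N^{-1/2})$, and $o_t=O(N^{-1/2})$ for all $t$.

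The marginal density of $z$ under $\hat p_t$ is proportional to $f'_t\cosh(\beta o_t)$. It therefore equals $f'_t\,(1+O(1/N))$.

*Step 3: the size of the errors.* Let $\xi_t(y)=b\,\widehat Q_t(y,\cdot)-m'_t(y)$. We prove (9) by induction, with $\eta=C_1/\sqrt N$. Lemma 4 at time $t$ uses only the earlier errors. It gives $f'_t\le Ce^{-4|z|}$, with $C$ independent of $C_1$.

Let $\pi_\pm(a)=\hat p_t(\sigma=\pm1,\,z\le a)$. The empirical process of the sampled values of $z$ is
$$H_t(a)=B(\pi_-(a))-B(1-\pi_+(a)).$$
By (15), $|H_t(a)|\le Ce^a$ for $a\le0$, and $|H_t(a)|\le C(e^{-a}+N^{-1/4})$ for $a\ge0$. The total variation of $dH_t$ beyond $\log N$ is at most
$$|H_t(\log N)|+2\sqrt N\,\hat p_t(z>\log N)=O(N^{-1/4}).$$
Integrate by parts up to $\min\{a,\log N\}$. For $\phi$ and $\phi'$ bounded by $C$, this gives
$$\Bigl|\int_{-\infty}^a\phi\,dH_t\Bigr|\le C\min\{1,e^a\}. \tag{16}$$
The same estimates hold for $H$.

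Take $\phi=X(\cdot-s_t)-b$ and $a=k\log(y/r_t)$. By Step 2,
$$\sqrt N\xi_t(0)=\int\phi\,dH_t+O(N^{-1/2}),$$
$$\sqrt N\bigl(\xi_t(0)-\xi_t(y)\bigr)=\int_{-\infty}^a\phi\,dH_t+O\bigl(N^{-1/2}\chi_t(y)\bigr).$$
So (16) gives (9), with $C_1$ independent of $\rho$.

*Step 4: the direction of the errors.* While $|w'_t|\le4\rho$, Lemma 4 and Step 2 give $\pi_\pm=G/2+O(\rho)$. By (15), $|H_t-H|=O(\rho^{1/4})$. Combining this with the tail bounds of Step 3,
$$\int_{-\infty}^{\log N}|H_t-H|\,dz\le C\int\min\{\rho^{1/4},e^{-|z|}\}\,dz+CN^{-1/4}\log N=O(\rho^{1/8}).$$
Integration by parts now gives
$$\sqrt N\xi_t(0)=\int X(z-s_t)\,dH(z)+O(\rho^{1/8}).$$
By (16), the integral has a bounded derivative in $s_t$. Averaging over a period yields
$$\sqrt N\,\Xi^j_1=\Psi+O(\rho^{1/8}).$$
Suppose that $\Psi>0$; the other case is symmetric. For small $\rho$, in every period to which Lemma 5 applies,
$$\Xi^j_1\ge\frac\eta{2LC_1},\qquad|\Xi^j|\le C_2\eta .$$

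*Step 5: escape.* Write $e^j=(u^j,v^j)$, so that $e^0=0$, and put $C_3=2C_2/A_2$. Suppose that $0=u^0\le\cdots\le u^j\le\rho$ and that $|v^i|\le u^i+C_3\eta$ for $i\le j$. Then Lemma 5 applies, and $M^j=O(u^j+\eta)$. For small $\rho$, (13) gives
$$u^{j+1}\ge u^j+c_1\kappa(u^j+\eta),$$
$$|v^{j+1}|\le(1-\kappa PA_2)(u^j+C_3\eta)+\kappa P\bigl(C_2\eta+C\rho(u^j+\eta)\bigr)\le u^j+C_3\eta .$$
The hypotheses therefore persist until $u^j>\rho$. Up to that point $u^j+\eta\ge\eta(1+c_1\kappa)^j$, so it is reached at some $j\le C\kappa^{-1}\log N$.

By (11) and Step 2, $d_{KS}(\hat p_{t_j},p_{t_j})\ge\epsilon_0$. If $\log N\le c\Lambda$ with $c$ small, then (14) shows that $t_j\le n$. □

## 6 Summary

With bounded likelihood ratios, the logarithm of the worst-case sample size needed to follow $n$ Blahut-Arimoto iterations has order $\sqrt n$. Under a $d$-dimensional small-ball condition it has order $\sqrt d\log(n/d)$, for large $d$ and $n\ge2d$. On families of bounded variation, common randomness leaves both orders unchanged.

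These bounds concern closeness of the iterates, the criterion used by Lafferty and Wasserman. They do not show that the minimax risk itself is expensive to estimate. The example has a continuous output whose density has a moving jump, and its initial prior is not uniform. We do not know the correct exponent for a fixed finite output alphabet or for regular exponential families.
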